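\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GD}{\mathcal{G}_\Delta}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ga}{\mathsf{a}}
\newcommand{\gb}{\mathsf{b}}
\newcommand{\gc}{\mathsf{c}}
\newcommand{\gm}{\mathsf{m}}
\newcommand{\nx}{\mathsf{nx}}
\newcommand{\pt}{\mathsf{pt}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

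\title{Spectral independence and a one-parameter spin system\\ with an undecidable computational phase diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a single spin system whose computational phase diagram on graphs of a fixed (large) maximum degree $\Delta$ is undecidable. It has a fixed (large) number of spins, and its weights are positive and depend polynomially on one parameter $s$. From any Turing machine one can compute an interval of values of $s$ on which the following holds.
\begin{itemize}
\item If the machine never halts, then on every graph of maximum degree $\Delta$ the Gibbs distribution is spectrally independent and the Glauber dynamics mixes in $O_s(n\log n)$ steps. For rational $s$, the partition function has an FPRAS.
\item If the machine halts, then the spectral gap is exponentially small on some such graphs. For rational $s$, the partition function is NP-hard to approximate within an exponential factor.
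\end{itemize}
This system passes between optimal mixing and NP-hardness infinitely often as $s\to0$, and no computable bound on the size of the graphs examined suffices to certify its spectral independence. Undecidability is obtained by a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction}
Fix an integer $q\ge2$, a symmetric matrix $A\in\mathbb{R}_{\ge0}^{q\times q}$ and a vector $h\in\mathbb{R}_{>0}^q$. On a finite simple graph $G=(V,E)$ with $n$ vertices, the \emph{$q$-spin system} $(A,h)$ has Gibbs distribution
\[
\mu_G(\sigma)=\frac1{Z_G}\prod_{uv\in E}A(\sigma_u,\sigma_v)\prod_{v\in V}h(\sigma_v),\qquad \sigma\in[q]^V,
\]
where $Z_G$ is the partition function. One step of the \emph{Glauber dynamics} resamples the spin of a uniformly random vertex from its conditional law. We write $\GD$ for the class of graphs of maximum degree at most $\Delta$.

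The basic classification problem of the area is to determine, for given $q$ and $\Delta$, the pairs $(A,h)$ for which sampling from $\mu_G$ and approximating $Z_G$ are tractable on $\GD$. Two lines of work suggest that a general answer might exist.
\begin{itemize}
\item For antiferromagnetic two-spin systems, the boundary between tractability and NP-hardness is the uniqueness threshold on regular trees \cite{Wei,Sly10,LLY,SS,GSV}. It is described by finitely many polynomial inequalities. For colorings and the antiferromagnetic Potts model, the tree threshold is asymptotically correct as $\Delta\to\infty$ (see \cite{Bob}).
\item Spectral independence \cite{ALO} is a sufficient condition that makes sense for every spin system. For positive $A$ and fixed $\Delta$ it implies $O(n\log n)$ mixing \cite{CLV}. Jain, Pham and Vuong \cite{JPV} derived from it a spectral gap bound with polynomial dependence on $\Delta$. They combined this with coupling arguments for $\Delta=\Omega(\log n)$ \cite{HV}, and proposed establishing spectral independence in further cases where that regime is understood.
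\end{itemize}
For fixed $\Delta$, the regime $\Delta=\Omega(\log n)$ is a bound on the size of the graph. So one may ask whether spectral independence on all of $\GD$ can be inferred from graphs of bounded size, or recognized by any effective criterion at all. We show that it cannot, even along one fixed curve in one fixed parameter space.

\subsection{Our results}

\begin{theorem}\label{thm:main}
There are integers $q,\Delta,N$, a rational $s_0>0$, and a $q$-spin system $(A(s),h(s))$ with the following properties. The entries of $A(s)$ and $h(s)$ are polynomials in $s$ with rational coefficients, positive on $(0,s_0]$. There is an algorithm which, given a Turing machine $\M$ and a rational $s_1\in(0,s_0]$, outputs a closed interval $I\subset(0,s_1)$ with distinct rational endpoints such that, for every $s\in I$:
\begin{enumerate}
\item[(i)] If $\M$ never halts, then for every $G\in\GD$ the distribution $\mu_G$ is $s^{-N}$-spectrally independent and the Glauber dynamics mixes in time $O_s(n\log n)$. If $s$ is rational, then $Z_G$ has an FPRAS on $\GD$.
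\item[(ii)] If $\M$ halts, then there is $c=c(s)>0$ such that the Glauber dynamics has spectral gap at most $e^{-cn}$ on infinitely many $G\in\GD$. If $s$ is rational, then approximating $Z_G$ on $\GD$ within a factor $e^{cn}$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{remark}
The number of spins, the degree and the polynomials do not depend on $\M$. The machine enters only through the digits of $s$. This is also the form of the undecidability theorems for the spectral gap and the phase diagram of quantum lattice Hamiltonians \cite{CPW,BCW}, from which we take the idea of storing the input in a coupling constant. Those theorems concern ground states on a prescribed lattice. Here the system is classical, it has no hard constraints, and part (i) must hold on every graph and under every pinning.
\end{remark}

We record three consequences. All refer to the system and the degree of Theorem~\ref{thm:main}.

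\begin{corollary}\label{cor:re}
The set of rational $s\in(0,s_0]$ for which the Glauber dynamics mixes in polynomial time on $\GD$ is not recursively enumerable. The same is true for $O(n\log n)$ mixing, for bounded spectral independence and, if $\mathrm{NP}\ne\mathrm{RP}$, for the existence of an FPRAS.
\end{corollary}

\begin{remark}
Thus every sound method with checkable certificates misses some value of $s$ at which the dynamics mixes optimally. In contrast, exact evaluation of $Z_G$ on general graphs obeys a decidable dichotomy \cite{BG}. Estimating the mixing time of one given finite chain is computationally hard \cite{BBM}, but it is of course decidable.
\end{remark}

\begin{corollary}\label{cor:inf}
There are disjoint intervals $I_1>I_2>\cdots$, converging to $0$, on which the conclusions of (i) and (ii) hold alternately. In particular, the set of $q$-spin systems with polynomial mixing time on $\GD$ is not semialgebraic.
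\end{corollary}

\begin{remark}
Sly \cite{Sly08} showed that, with more than two spins, uniqueness on the regular tree does not imply uniqueness on other graphs of the same degree. Corollary~\ref{cor:inf} shows that no other finite list of polynomial inequalities can describe the region of rapid mixing either.
\end{remark}

\begin{corollary}\label{cor:size}
For every computable $F\colon\mathbb{Q}\to\mathbb{N}$ there is a rational $s$ at which the conclusion of (ii) holds, although $\mu_G$ is $s^{-N}$-spectrally independent for all $G\in\GD$ with at most $F(s)$ vertices.
\end{corollary}

The idea of the proof is to perturb a critical Ising model. Each spin contains an Ising variable, which interacts along at most three \emph{strong} edges, at almost the critical strength for the cubic tree, and along at most ten weak edges. The rest of the spin belongs to a high-temperature system that we call the \emph{sensor}. It senses short cycles among the weak edges, compares a string written on the graph with the digits of $s$, and adjusts the weak couplings accordingly. To first order, the phase is then decided by the top eigenvalue of the matrix of expected weak couplings. This eigenvalue can reach its critical value only if the graph contains a good finite solution of the subgroup test encoded by $s$.

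Two bounds make the first-order picture rigorous, and they match because both are exact on trees. Influences are at most a sum over self-avoiding walks (Section~\ref{sec:easy}). Correlations are at least connection probabilities in independent percolation (Section~\ref{sec:hard}).

\subsection{Concluding remarks and future directions}
Our system is engineered, and $q$ and $\Delta$ are very large. It would be interesting to know whether the phase diagram is undecidable for $\Delta=3$, or for a small number of spins. We prove nothing about values of $s$ outside the intervals $I$. In particular, we do not show that any individual transition point is an uncomputable number.

\section{Preliminaries}
Throughout, $\|f\|$ is the supremum norm of a function and $\|\cdot\|_2$ is the Euclidean or operator norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the absolute constants $q$ and $\Delta$. Unless indicated, they do not depend on $s$, the machine or the graph. We take $s_0$ sufficiently small.

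\subsection{Spectral independence}
A \emph{pinning} fixes the spins on a subset of the vertices. The other vertices are \emph{free}.

\begin{definition}
A distribution on $[q]^V$ is \emph{$C$-spectrally independent} if, under every pinning and for all functions $f_v\colon[q]\to\mathbb{R}$,
\[
\Var\Big(\sum_v f_v(\sigma_v)\Big)\le C\sum_v\Var f_v(\sigma_v).
\]
Equivalently, all pinned influence matrices have top eigenvalue at most $C-1$.
\end{definition}

\begin{theorem}[\cite{CLV}]\label{thm:CLV}
Let $A$ have positive entries and let $G\in\GD$. If $\mu_G$ is $C$-spectrally independent, then under every pinning the Glauber dynamics has spectral gap $\Omega(1/n)$ and mixing time $O(n\log n)$, with constants depending only on $A,h,\Delta,C$.
\end{theorem}

If the hypothesis holds on all of $\GD$, then self-reducibility \cite{JVV} gives an FPRAS for rational weights. We also use the following form of Dobrushin's comparison theorem.

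\begin{fact}[cf.~\cite{Dob,Fol}]\label{fact:dob}
Let $\nu$ be a Markov random field with positive weights on a graph in $\GD$, whose spin space has a metric with nonzero values in $[1,\Delta^{10}]$. Suppose that changing one neighboring spin from $y$ to $y'$ moves any single-site conditional law by at most $\Delta^{-9}\dist(y,y')$ in Wasserstein distance. Let $f$ depend on a set $X$ of at most two sites. Suppose that the single-site conditional laws of a measure $\nu'$ are, $\nu'$-almost surely, within $\epsilon$ of those of $\nu$ in total variation, and equal to them at distance less than $j$ from $X$. Then
\[
|\E_\nu f-\E_{\nu'}f|=O(\epsilon\Delta^{-8j}\|f\|).
\]
In particular, $|\Cov_\nu(f,f')|=O(\Delta^{-8\dist(X,X')}\|f\|\|f'\|)$ if $f'$ depends on the sites $X'$.
\end{fact}

\subsection{Subgroup tests and programs}
A \emph{test} consists of a finite set $\mathcal W$ of words in a free group of rank $d$ and a family $\mathcal A$ of subsets of $\mathcal W$. Given an action of the free group on a finite nonempty set $X$, the test accepts $x\in X$ if $\{w\in\mathcal W:wx=x\}\in\mathcal A$.

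\begin{theorem}[{\cite[Main Theorem II]{BCLV}, \cite[Theorem 1.1]{BCV}}]\label{thm:AL}
From a Turing machine $\M$ one can compute a test and a rational $\epsilon_0\in(0,1)$ such that the following holds. If $\M$ halts, then some finite action has all its points accepted. Otherwise, every finite action has at least an $\epsilon_0$ fraction of its points rejected.
\end{theorem}

In \cite{BCLV}, one of finitely many such challenges is chosen at random. We impose all challenges of positive probability at once, which preserves both conclusions.

We need a normal form over a fixed alphabet. Let $\ga,\gb,\gc$ be permutations of a finite nonempty set, and call $\ga^{\pm1},\gb^{\pm1},\gc^{\pm1}$ the \emph{moves}. A \emph{program} is a string of digits ending in $9$. It is run at a point $x$ with a pointer, initially at $x$, and a bit, initially $0$. The digits act as follows.
\begin{itemize}
\item Digit $0$ does nothing, and digits $1,\dots,6$ apply the six moves to the pointer.
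\item Digit $7$ sets the bit to $1$ if the pointer is at $x$. Digit $8$ does so if it is not.
\item Digit $9$ rejects $x$ if the bit is $0$, and then resets the bit to $0$.
\end{itemize}
A program is \emph{satisfiable} if, for some $\ga,\gb,\gc$, no point is rejected. It is \emph{$\epsilon$-unsatisfiable} if at least an $\epsilon$ fraction of the points is always rejected.

\begin{lemma}\label{lem:prog}
From $\M$ one can compute a program $P_0$ without zeros and a rational $\epsilon\in(0,1)$ such that $P_0$ is satisfiable if $\M$ halts and $\epsilon$-unsatisfiable otherwise.
\end{lemma}
\begin{proof}
Take the test of Theorem~\ref{thm:AL}, and let $L$ be the total length of its words. Call the fixed points of $\gc$ \emph{marked}, and put $\pi_i=\gb^{-i}\ga\gb^i$ for $1\le i\le d$. Accept $y$ if two conditions hold. First, one of $y,\gb y,\dots,\gb^{d-1}y$ is marked. Second, if $y$ is marked, then every $\pi_iy$ is marked and the original test accepts $y$ for the generators $\pi_i$.

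Suppose that permutations $\sigma_i$ of $X$, indexed modulo $d$, have all points accepted. On $X\times\mathbb{Z}_d\times\mathbb{Z}_2$ let $\ga(x,i,e)=(\sigma_ix,i,e)$, let $\gb$ increment $i$, and let $\gc$ flip $e$ unless $i=0$. Then every point is accepted.

Suppose instead that $\M$ never halts, and that an action on $Y$ has $r\le|Y|/2$ rejected points. The marked set $X$ has size at least $|Y|/(2d)$. Restrict $\pi_i$ to $X\cap\pi_i^{-1}X$ and extend it to a permutation of $X$. This alters $\pi_i$ and its inverse at no more than $r$ points of $X$ each. The original test then rejects at most $(L+1)r$ points of $X$. Hence $r\ge\epsilon|Y|$ with $\epsilon=\epsilon_0/(2d(L+1))$.

Acceptance is a Boolean function of statements $wy=y$. Write it as a nonempty conjunction of clauses. For each literal, move along $w$, apply $7$ or $8$, and move back. End each clause with $9$.
\end{proof}

\section{The spin system}\label{sec:system}

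\subsection{Boards}
Put $D=10$. A \emph{board} is a graph of maximum degree at most $D$ with the following labels.
\begin{itemize}
\item Each vertex is a \emph{point} or a \emph{connector}, and some points are \emph{tops}. Each vertex $v$ carries a digit $\iota(v)$ and a bit $b(v)$.
\item For each symbol $\gm\in\{\ga,\gb,\gc,\pt,\nx\}$ there are two matchings $\gm',\gm''$. An edge is labeled by the set of matchings that contain it, which may be empty.
\end{itemize}
Following an edge of $\gm'$ and then an edge of $\gm''$ defines a partial injection $\gm$ on the vertices. The names $\pt$ and $\nx$ stand for ``pointer'' and ``next''. Connectors are always \emph{consistent}. A point $v$ is consistent if the following hold, where an equation includes the requirement that both sides are defined.
\begin{enumerate}
\item[(B1)] Every move takes $v$ to a point, $\pt(v)$ is defined, and $\nx(v)$ is a point if it is defined.
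\item[(B2)] If $v$ is a top, then every move takes $v$ to a top, $\pt(v)=v$, $b(v)=0$, and $\nx''$ does not cover $v$.
\item[(B3)] If $\nx(v)$ is defined, then $\nx(\gm(v))=\gm(\nx(v))$ for every move $\gm$. Also $\pt(\nx(v))=\nx(\gm_v(\pt(v)))$, where $\gm_v$ is the move named by $\iota(v)$, or the identity if there is none. Finally, $b(\nx(v))$ is obtained from $b(v)$ by executing $\iota(v)$, where the pointer counts as being at its start when $\pt(v)=v$.
\item[(B4)] If $\iota(v)=9$, then $b(v)=1$.
\end{enumerate}
Consistency depends only on a ball of fixed radius. Given a program $P=(P^0,\dots,P^{k-1})$, a top $v$ \emph{spells} $P$ if $\iota(\nx^i(v))=P^i$ for all $i<k$. A vertex is \emph{faulty} if it is inconsistent or is a top that does not spell $P$.

\begin{lemma}\label{lem:board}
If $P$ is satisfiable, then some $D$-regular bipartite board has no faulty vertices and has at least a $1/(6k)$ fraction of tops. In this board, the digits on the $(\nx'\cup\nx'')$-path from each top are exactly $P^0,0,P^1,0,\dots,P^{k-1}$.

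If $P$ is $\epsilon$-unsatisfiable, then in every board, every vertex set $S$ contains at most $\epsilon^{-1}10^{4k+1}|S^*|$ tops. Here $S^*$ consists of the vertices of $S$ that are faulty or have a neighbor outside $S$.
\end{lemma}
\begin{proof}
Let $w_i$ be the word applied to the pointer by the first $i$ digits. Given a satisfying action on $X$, use the points $(x,i)$ with $0\le i<k$, the tops being those with $i=0$. The moves act on $x$, the map $\nx$ increments $i$, and $\pt(x,i)=(w_ix,i)$. The point $(x,i)$ carries $P^i$ and the bit held just before that digit is executed. Realize each arrow by its own connector, with digit $0$. For a fixed point, the connector is a leaf whose edge lies in both matchings. The graph is bipartite. To make it regular, repeatedly take two copies and join twin vertices of degree less than $D$ by edges with empty label.

For the second claim, let $T$ be the set of tops in $S$. Extend the parts of $\ga,\gb,\gc$ that map $T$ into $T$ to permutations of $T$. Let $v\in T$ be at distance more than $4k$ from $S^*$. The ball of radius $4k$ about $v$ lies in $S$ and has no faulty vertex. By (B2), all $w_iv$ lie in $T$. Induction on $i$, using (B3) along the $\nx$-orbits of $v$ and $w_iv$, gives
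\[
\pt(\nx^i(v))=\nx^i(w_iv)\qquad(0\le i<k).
\]
Since $\nx$ is injective, $\pt$ fixes $\nx^i(v)$ exactly when $w_iv=v$. So the bits record the run of $P$ at $v$, and by (B4) this run does not reject. Hence $\epsilon|T|\le10^{4k+1}|S^*|$.
\end{proof}

\subsection{Networks and their encodings}
A \emph{network} is a board with additional \emph{strong} edges, at most three at each vertex, such that the whole graph is simple. The \emph{role} of an edge is either ``strong'' or its board label. Degrees are at most $13$, so $170$ \emph{names} suffice to give different names to any two vertices within distance two. We allow three further names, reserved for later use.

The \emph{code} of a vertex lists its name, its label, and the names of its neighbors together with the roles of the edges leading to them. Number the finitely many possible codes $14,\dots,\Delta$. This defines $\Delta$. The \emph{encoding} of a named network is the unlabeled graph obtained by attaching leaves to each vertex until its degree equals the number of its code.

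A \emph{type} is a pair $(d,p)$, consisting of a \emph{declared degree} $d\in\{0,\dots,\Delta\}$ and a \emph{profile} $p\in\{0,\dots,\Delta\}^{\{0,\dots,\Delta\}}$. The profile is meant to count the neighbors of each declared degree. A type is \emph{valid} if $d$ is a code and the codes counted by $p$, with multiplicity, have distinct names. A valid type has the label given by its code. All other types have the label of a connector with digit and bit $0$.

An edge is \emph{active} if both its ends have valid types and each code lists the name of the other end, with the same role. Thus activity and role depend only on the two types. If the profile of $v$ is correct, then the active edges at $v$ correspond to distinct entries of its code. Consequently, \emph{in any graph, the active edges among vertices with correct profiles form a network}. On an encoding, the true degrees and profiles recover the original network, with the leaves as isolated vertices.

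\subsection{The sensor}
Put $\gamma=\Delta^{-10}$. Given a program $P_0$ without zeros and $\epsilon\in(0,1)$, let $P$ consist of $j\ge|P_0|$ zeros followed by $P_0$. It has length $k\le2j$ and rejects the same points as $P_0$. Define
\begin{equation}\label{eq:I}
\theta=\sum_{i<k}P^i\gamma^{2i},\qquad I=[\theta,\theta+\theta^4].
\end{equation}
Every $s\in I$ satisfies $0<s\le11\gamma^{2j}$. So for all sufficiently large $j$, every $s\in I$ satisfies
\begin{equation}\label{eq:small}
s<s_0,\qquad \epsilon^{-1}10^{4k+1}\le s^{-1},\qquad \gamma^{2k-2}\ge10s^2.
\end{equation}
We assume \eqref{eq:I} and \eqref{eq:small} from now on. The weights defined below depend only on $s$.

Short cycles are sensed by the following lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:read}
Let $\psi(v)$ be a rational-valued function of the labeled ball of a fixed radius about a vertex $v$ of a board. There are a finite alphabet, functions $K_{uv}(\alpha,\alpha')=K_{vu}(\alpha',\alpha)\in\{0,1\}$ determined by the labels of $u$, $v$ and $uv$, and functions $r_{v,\eta}(\alpha)$ determined by the label of $v$, with the following properties. The values of $r_{v,\eta}$ are Laurent polynomials in $\eta$ over $\mathbb{Q}$. For small $\eta>0$ and every board, the law proportional to $\prod_{uv}(1+\eta K_{uv}(\alpha_u,\alpha_v))$ satisfies
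\[
\E\, r_{v,\eta}(\alpha_v)=\psi(v)+O(\eta).
\]
\end{lemma}

Apply the lemma with $\psi(v)=\one[v\text{ is inconsistent}]$ and $\eta=s^3$. A sensor spin is a triple $y=(\alpha,\beta,\tilde\beta)$, where $\beta,\tilde\beta\in\{\pm1\}$. The \emph{sensor} on a board has vertex and edge weights
\begin{align*}
w_v(y)&=(1+s^2\iota(v)\beta)(1+s^2\iota(v)\tilde\beta),\\
B_{uv}(y,y')&=(1+s^3K_{uv}(\alpha,\alpha'))\cdot\big((1+\gamma\beta\beta')(1+\gamma\tilde\beta\tilde\beta')\big)^{\one[uv\in\nx'\cup\nx'']}.
\end{align*}
Note that $|B_{uv}-1|\le3\gamma$. Define the observable
\[
g_v(y)=-1-s^{-2}r_{v,s^3}(\alpha)+\one[v\text{ is a top}]\Big(s^{-1}-s^{-6}(s^{-2}\beta-s)(s^{-2}\tilde\beta-s)\Big).
\]
Its maximum absolute value over all labels and spins is $\|g\|\le s^{-O(1)}$. Put $\delta=s^{N_0}$, where $N_0$ is a sufficiently large constant; in particular $\delta\|g\|^2\le s$.

Call a vertex \emph{deficient} if its board degree is less than $D$. We allow arbitrary additional positive vertex weights, called \emph{boundary fields}, at deficient vertices. Given these, put $\bar g_v=\E g_v(y_v)$. Let $Q$ be the symmetric matrix with $Q_{uv}=1+\delta(\bar g_u+\bar g_v)$ on board edges and zero elsewhere.

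\begin{proposition}\label{prop:sensor}
If $P$ is satisfiable, then for some $D$-regular bipartite board the average row sum of $Q$ is at least $D+\delta$. If $P$ is $\epsilon$-unsatisfiable, then $\|Q\|_2\le D-\delta$ for all boards and all boundary fields.
\end{proposition}
\begin{proof}
First suppose that there are no boundary fields, so that the three coordinates of the sensor are independent. The $(\nx'\cup\nx'')$-component of a consistent top $v$ is a path $v=v_0,v_1,\dots$. Let $m_i$ be the mean of $\beta_{v_i}$ for the subpath starting at $v_i$. Then
\[
m_i=\frac{s^2\iota(v_i)+\gamma m_{i+1}}{1+s^2\iota(v_i)\gamma m_{i+1}},\qquad\text{so}\qquad s^{-2}\E\beta_v=\sum_i\iota(v_i)\gamma^i+O(s^4).
\]
On the board of Lemma~\ref{lem:board} the sum equals $\theta$, and hence $\bar g_v=-1+s^{-1}\one[v\text{ is a top}]+O(s)$. By \eqref{eq:small} the average of $\bar g_v$ is at least $1$. This proves the first claim.

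If a consistent top does not spell $P$, then its digit sequence differs from that of $\theta$ at some position $i\le2k-2$. The sum is then at distance at least $\gamma^{2k-2}/2\ge5s^2$ from $\theta$, so $|s^{-2}\E\beta_v-s|\ge s^2$. Now allow boundary fields. By Fact~\ref{fact:dob}, there is $R=O(\log(1/s))$ such that every vertex farther than $R$ from all deficient vertices satisfies
\begin{equation}\label{eq:gbar}
\bar g_v\le-\tfrac12+s^{-1}\one[v\text{ is a top}]-s^{-2}\one[v\text{ is faulty}].
\end{equation}

Let $L$ be $D$ times the identity minus the adjacency matrix, and put
\[
\mathcal E(\phi)=\phi^{\mathsf T}L\phi=\sum_{uv}(\phi_u-\phi_v)^2+\sum_v(D-\deg v)\phi_v^2.
\]
At most $10^{R+1}\mathcal E(\one_S)$ vertices of a set $S$ lie within distance $R$ of a deficient vertex. So \eqref{eq:gbar}, Lemma~\ref{lem:board} and \eqref{eq:small} give
\[
\sum_{v\in S}\bar g_v\le-\tfrac12|S|+s^{-O(1)}\mathcal E(\one_S).
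\]
Let $\|\phi\|_2=1$. Integrating this inequality over the level sets of $\phi^2$ and applying Cauchy--Schwarz,
\[
\sum_v\bar g_v\phi_v^2\le-\tfrac12+s^{-O(1)}\Big(\sum_{uv}|\phi_u^2-\phi_v^2|+\sum_v(D-\deg v)\phi_v^2\Big)\le-\tfrac12+s^{-O(1)}\sqrt{\mathcal E(\phi)}.
\]
Since $\|L\phi\|_2^2\le2D\mathcal E(\phi)$, it follows that
\[
\phi^{\mathsf T}Q\phi=D-\mathcal E(\phi)+2\delta\sum_v\bar g_v\phi_v\big(D\phi_v-(L\phi)_v\big)
\le D-\mathcal E(\phi)-\delta D+\delta s^{-O(1)}\sqrt{\mathcal E(\phi)}.
\]
The right side is at most $D-\delta D+\delta^2s^{-O(1)}$. The exponent does not depend on $N_0$, so this is at most $D-\delta$ for large $N_0$. Finally, $Q$ has nonnegative entries, so its norm is its top eigenvalue.
\end{proof}

\subsection{The weights}
Set
\[
\kappa=\delta^2,\qquad t=\frac{1-\kappa D}{2+\kappa D},\qquad \zeta=\kappa^{20},\qquad W_2=\kappa^{-2\Delta}\zeta^{-1},\qquad W_1=W_2^{2\Delta^2+1}.
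\]
Thus $3t/(1+t)=1-\kappa D$. A spin is a tuple $(d,p,y,x)$, where $(d,p)$ is a type, $y$ is a sensor spin and $x\in\{\pm1\}$. This defines $q$. We call $(d,p,y)$ the \emph{hidden} part. The hidden parts at the ends of an edge $uv$ determine
\[
(B,\tau)=\begin{cases}
\big(B_{uv}(y,y'),\ \kappa(1+\delta g_u(y)+\delta g_v(y'))\big)&\text{for an active board edge},\\
(1,t)&\text{for an active strong edge},\\
(1,\kappa^2)&\text{for an inactive edge},
\end{cases}
\]
where all labels are read from the types. Note that $\kappa^2\le\tau\le1/2$. Define
\begin{align*}
h(d,p,y,x)&=W_1^{-d^2}\,W_2^{-\|p\|_2^2}\,w(y),\\
A\big((d,p,y,x),(d',p',y',x')\big)&=W_1^{2d+2d'}\,W_2^{2p(d')+2p'(d)}\,B\cdot(1-\tau xx').
\end{align*}
These are positive rational functions of $s\in(0,s_0]$. Multiplying by common denominators makes them polynomials and does not change $\mu_G$. The system is invariant under flipping all the $x_v$.

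Let $p_v^*$ be the profile of $v$ computed from the declared degrees of its neighbors. The powers of $W_1$ and $W_2$ in the weight of a configuration multiply to
\begin{equation}\label{eq:W}
\prod_v W_1^{(\deg v)^2-(d_v-\deg v)^2}\;W_2^{\|p_v^*\|_2^2-\|p_v-p_v^*\|_2^2}.
\end{equation}

Fix $G\in\GD$ and a pinning with free set $U$. The \emph{true type} of a pinned vertex is its pinned type. The true type of a free vertex consists of its degree and the profile computed from the true types of its neighbors. True types define the \emph{decoded network} on $U$. An active board edge from a free vertex to a pinned one makes the free vertex deficient, and its weight $B$ acts there as a boundary field. Let $Q$ be the matrix of this board with these fields.

A \emph{tilt} assigns to each edge $e$ either the function $\varphi_e(\tau)=\tau$ or a function $\varphi_e(\tau)=1+z_e\tau$ with $z_e\in[-1,1]$. Replacing each factor $1-\tau_ex_ux_v$ by $\varphi_e(\tau_e)$ defines a law $\nu$ of the hidden variables on $U$.

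\begin{lemma}\label{lem:hidden}
For every tilt, the following hold under $\nu$.
\begin{enumerate}
\item[(a)] Given all other variables, $d_v=\deg v$ with probability $1-O(\zeta)$. The same holds for $p_v=p_v^*$.
\item[(b)] The hypothesis of Fact~\ref{fact:dob} is satisfied.
\item[(c)] For an edge $e$ inside $U$, the mean $\E\tau_e$ is $t+O(\zeta)$ if $e$ is a strong edge of the decoded network, $\kappa Q_e+O(s\kappa\delta)$ if it is a board edge, and $O(\kappa^2)$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Changing $d_v$ or $p_v$ changes the factors outside \eqref{eq:W} by a ratio $O(\kappa^{-2\Delta})$. A wrong profile loses a factor of at least $W_2$ in \eqref{eq:W}. A wrong degree loses at least $W_1$ and gains at most $W_2^{2\Delta^2}$. This proves (a).

For (b), put two different hidden spins at distance $1/\gamma$ if their declared degrees differ, and at distance $1$ otherwise. Change one neighbor of $v$. If its declared degree changes, then by (a) the conditional law at $v$ moves by at most $2=2\gamma\cdot\gamma^{-1}$. Otherwise, the likely type of $v$ stays the same. Given that type, only one edge factor changes. As a function of $y_v$, it lies in $[1-4\gamma,1+4\gamma]$ up to normalization, both before and after the change. So the law moves by at most $16\gamma+O(\zeta)$. In both cases the ratio of the distances is at most $17\gamma\le\Delta^{-9}$.

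For (c), let $\nu'$ have true types and let its sensor spins follow the sensor law with the boundary fields above. The conditional laws of $\nu$ and $\nu'$ differ by $O(\delta\|g\|+\zeta)$, $\nu'$-almost surely. On a board edge whose ends have their true types, $|\tau_e-\kappa|\le2\kappa\delta\|g\|$. By (a) and Fact~\ref{fact:dob}, $\E\tau_e=\kappa Q_e+O(\kappa\delta^2\|g\|^2+\zeta)$, and $\delta\|g\|^2\le s$. The other two cases follow from (a).
\end{proof}

\section{Spectral independence for unsatisfiable programs}\label{sec:easy}

\subsection{Influences and self-avoiding walks}
Summing out the hidden variables leaves an Ising model with a small many-body correction. The next lemma extends the self-avoiding walk bounds of Fisher \cite{Fis} and Weitz \cite{Wei} to such models. For symmetric weights $t_{uv}\in[0,1)$ on pairs of distinct elements of $U$, let $S_U(u,w)$ be the total weight of the self-avoiding walks from $u$ to $w$. Thus $S_U(w,w)=1$.

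\begin{lemma}\label{lem:saw}
Let $U$ be a set of vertices of a graph in $\GD$, and consider the law on $\{\pm1\}^U$ proportional to $\exp(\sum_{uv}J_{uv}x_ux_v+R(x))$. Suppose that all mixed second differences of $R$ in coordinates $u\ne v$ are at most $\xi\Delta^{-4\dist(u,v)}$ in absolute value. Put $t_{uv}=\tanh|J_{uv}|+2\xi\Delta^{-3\dist(u,v)}$. Then, under any pinning of other coordinates,
\[
\big|\Pb[x_w=1\mid x_u=1]-\Pb[x_w=1\mid x_u=-1]\big|\le S_U(u,w).
\]
Consequently, if $f$ and $f'$ depend on the coordinates in $X$ and $X'$, then
\begin{equation}\label{eq:cov}
|\Cov(f,f')|\le2\|f\|\|f'\|\sum_{u\in X,\,w\in X'}S_U(u,w).
\end{equation}
\end{lemma}
\begin{proof}
The hypothesis is preserved by pinning, by adding linear terms to $R$, and by convex combinations of $R$. We use induction on $|U|$, and may assume that nothing is pinned and $u\ne w$. Put $U'=U\setminus\{u\}$. We pass from the law given $x_u=-1$ to the law given $x_u=1$ in two stages.

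First switch the fields $-J_{uv}x_v$ to $J_{uv}x_v$ one at a time. A switch at $v$ changes $\Pb[x_v=1]$ by at most $\tanh|J_{uv}|$ and preserves the law given $x_v$. So it changes $\Pb[x_w=1]$ by at most $\tanh|J_{uv}|\,S_{U'}(v,w)$.

Then interpolate linearly from $R(-1,\cdot)$ to $R(1,\cdot)$. The derivative of $\Pb[x_w=1]$ is $\Cov(r,\one[x_w=1])$, where $r=R(1,\cdot)-R(-1,\cdot)$. Setting the coordinates beyond distance $j$ from $u$ to $1$ and telescoping, we write $r$ as a constant plus $\sum_{j\ge1}r_j$. Here $r_j$ depends on the ball of radius $j$ about $u$, and $\|r_j\|\le\xi\Delta^{-3j}$. Changing the spins in this ball one at a time shows that
\[
|\Cov(r_j,\one[x_w=1])|\le\|r_j\|\sum_{v\in U':\,\dist(u,v)\le j}S_{U'}(v,w).
\]
The total change over both stages is at most $\sum_vt_{uv}S_{U'}(v,w)=S_U(u,w)$.

Inequality \eqref{eq:cov} is trivial if $X$ and $X'$ meet. Otherwise, change the spins in $X$ one at a time and couple the spins in $X'$ sequentially.
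\end{proof}

\begin{lemma}\label{lem:nb}
If the matrix $T$ with off-diagonal entries $t_{uv}/(1+t_{uv})$ and zero diagonal satisfies $\|T\|_2\le1-c$ for some $c>0$, then $\|S_U\|_2\le1/c$.
\end{lemma}
\begin{proof}
We use the weighted Ihara--Bass identity (cf.~\cite{WF}). Let $Y(u,w)\ge S_U(u,w)$ be the total weight of the non-backtracking walks from $u$ to $w$. Let $Y_{uv}$ be the contribution of those whose first step is to $v$. As formal power series, $Y_{uv}=t_{uv}(Y(v,w)-Y_{vu})$, and hence $Y_{uv}=(t_{uv}Y(v,w)-t_{uv}^2Y(u,w))/(1-t_{uv}^2)$. Summing over $v$ gives $Y=\mathcal H^{-1}$, where $\mathcal H$ is the symmetric matrix with
\[
\phi^{\mathsf T}\mathcal H\phi=\|\phi\|_2^2-\phi^{\mathsf T}T\phi+\sum_{\{u,v\}}\frac{t_{uv}^2}{1-t_{uv}^2}(\phi_u-\phi_v)^2\ge c\|\phi\|_2^2 .
\]
The same bound holds when all weights are multiplied by $\lambda\in[0,1]$. So each entry of $Y$ is a power series in $\lambda$ with nonnegative coefficients that represents a rational function with no pole in $[0,1]$. By Pringsheim's theorem it converges at $\lambda=1$. Thus $\|S_U\|_2\le\|Y\|_2\le1/c$.
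\end{proof}

\subsection{Summing out the hidden variables}

\begin{proposition}\label{prop:easy}
If $P$ is $\epsilon$-unsatisfiable, then $\mu_G$ is $s^{-O(1)}$-spectrally independent for every $G\in\GD$.
\end{proposition}
\begin{proof}
Fix a pinning. For $z\in[-1,1]^E$, let $e^{F(z)}$ be the total weight of the hidden variables under the tilt $1+z_e\tau$, and let $\nu_z$ be their law. The marginal of $x$ is proportional to $e^{F(z)}$ at $z_{uv}=-x_ux_v$, and $\nu_z$ is then the conditional law given $x$.

For $e\ne e'$ we have $\partial_e\partial_{e'}F=\Cov_{\nu_z}(X_e,X_{e'})$, where $X_e=\tau_e/(1+z_e\tau_e)$. The variable $X_e$ is the sum of a constant, a term of size $O(\kappa)$, and a bounded term that vanishes when both ends of $e$ have their true types. By Lemma~\ref{lem:hidden} and Fact~\ref{fact:dob}, with $j=\dist(e,e')$,
\begin{equation}\label{eq:hess}
|\partial_e\partial_{e'}F|=O\big(\kappa^2\Delta^{-8j}+\min(\zeta,\Delta^{-8j})\big)=O(\kappa^2\Delta^{-4j}).
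\end{equation}
Define $J_e$ by $\tanh J_e=\E_{\nu_0}\tau_e$, and put $R=F-\sum_eJ_ez_e$. Since $e^F$ is affine in $z_e$, switching $z_e$ from $-1$ to $1$ does not change $R$ when the other coordinates are zero. By \eqref{eq:hess}, this switch changes $R$ by $O(\kappa^2)$ for arbitrary values of the other coordinates.

Regard $R$ as a function of $x$. Flipping $x_u$ flips the coordinates $z_e$ with $u\in e$. The preceding bound for adjacent vertices, and \eqref{eq:hess} for nonadjacent ones, show that Lemma~\ref{lem:saw} applies with $\xi=O(\kappa^2)$. Terms $J_ez_e$ with a pinned end are linear in $x$ and can be absorbed in $R$.

Each vertex has at most three strong edges. So Lemma~\ref{lem:hidden}(c) and Proposition~\ref{prop:sensor} give
\[
\|T\|_2\le\frac{3t}{1+t}+\kappa\|Q\|_2+O(s\kappa\delta+\kappa^2)\le1-\frac{\kappa\delta}2 .
\]
By Lemma~\ref{lem:nb}, $\|S_U\|_2\le2/(\kappa\delta)$.

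Now let $f=\sum_{v\in U}f_v(\sigma_v)$, where each $f_v$ has mean zero. By Fact~\ref{fact:dob}, $\Var(f\mid x)=O(\sum_v\|f_v\|^2)$. The same fact and telescoping give $\E[f_v\mid x]=\sum_{j\ge0}f_{v,j}(x)$, where $f_{v,j}$ depends on the ball of radius $j$ about $v$ and $\|f_{v,j}\|=O(\Delta^{-8j}\|f_v\|)$. By \eqref{eq:cov},
\[
\Var\Big(\sum_vf_{v,j}\Big)=O\Big(\Delta^{-14j}\|S_U\|_2\sum_v\|f_v\|^2\Big).
\]
Summing the standard deviations over $j$ and using the law of total variance, we get $\Var f=O((\kappa\delta)^{-1}\sum_v\|f_v\|^2)$. Finally, every pinned marginal is at least $s^{O(1)}$, so $\|f_v\|^2\le s^{-O(1)}\Var f_v$.
\end{proof}

\section{Slow mixing and hardness for satisfiable programs}\label{sec:hard}
In this section $P$ is satisfiable and $s\in I$ is fixed. A \emph{port} of a network is a designated vertex with at most two strong edges.

\subsection{Long-range order}

\begin{lemma}\label{lem:lro}
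For arbitrarily large $n$, there is a bipartite network on $n$ vertices, with a set $\Pi$ of ports on one side, such that the Gibbs distribution on its encoding satisfies $\E\bar x^2\ge\kappa^8/2$, where $\bar x=n^{-1}\sum_{v\in\Pi}x_v$.
\end{lemma}
\begin{proof}
Consider the encoding of any bipartite network. Flipping $x$ on one side turns each factor $1-\tau_ex_ux_v$ into $(1-\tau_e)+2\tau_e\one[x_u=x_v]$. As in \cite{ES}, expand the product and call $e$ open if the second term is chosen. For $u,v$ on the same side, $\E x_ux_v$ is the probability that they are connected by open edges.

Condition on the states of all edges except $e$. Let $\nu$ correspond to the tilt that is $\tau$ on open edges, $1-\tau$ on closed edges, and $1$ on $e$. Opening $e$ merges at most two clusters, so it has conditional probability at least
\[
\frac{\E_\nu\tau_e}{\E_\nu\tau_e+\E_\nu(1-\tau_e)}=\E_\nu\tau_e.
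\]
By Lemma~\ref{lem:hidden}(c), the open edges therefore dominate independent percolation with probability $t-\kappa^2$ on strong edges and $\kappa(Q_e-\delta/20)$ on board edges.

Take many disjoint copies of the board from Proposition~\ref{prop:sensor}, with $n$ vertices in total. Add three random perfect matchings between the two sides as strong edges, conditioned on the graph being simple. By standard properties of the configuration model, we can fix a sequence of outcomes with two properties. The strong graphs are expanders. Also, the networks converge locally to the tree of boards in which each strong edge leads to a uniform vertex on the opposite side of a new copy.

Give the strong edges independent uniform marks in $[0,1]$. Delete those with mark above $1-\kappa^2$, and let $\Pi$ consist of their left ends. In a first round, open the strong edges with mark below $t-3\kappa^2$, and open the board edges with the probabilities above. In a second round, open the remaining strong edges with mark below $t-2\kappa^2$. Given the deletions, a surviving strong edge is open with probability at most $t-\kappa^2$.

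Explore the first round in the local limit. On arriving at a vertex through a strong edge, use only its two other strong edges and the strong edges of its open board neighbors. The two sides of a regular bipartite board have the same average row sum. So this branching process has at most $32$ children per individual, and its mean is at least
\[
(t-3\kappa^2)\big(2+3\kappa(D+\delta/2)\big)=1+\tfrac32t\kappa\delta-O(\kappa^2)\ge1+\kappa\delta/2.
\]
By the second moment method it survives with probability $\Omega(\kappa\delta)$. Hence, for every fixed $R$, with high probability $\Omega(\kappa^3\delta n)\ge2\kappa^4n$ ports lie in first-round clusters of size at least $R$. Call these clusters large.

We finish with the sprinkling argument of \cite{ABS}. Suppose that no final cluster contains $\kappa^4n$ ports. Then the large clusters split into two families, each containing at least $\kappa^4n/2$ ports, that are not connected to each other. There are at most $2^{n/R}$ possible splits. By expansion and Menger's theorem, the two families of any such split are joined by $\Omega_s(n)$ edge-disjoint strong paths of length $O_s(1)$ in the graph before deletion. Given only the first round, each closed strong edge opens independently with probability at least $\kappa^2$. So all these paths fail with probability $e^{-\Omega_s(n)}$, uniformly in $R$.

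For large $R$, a union bound shows that with high probability some cluster contains $\kappa^4n$ ports. Fix deletions for which this has conditional probability at least $1/2$.
\end{proof}

\subsection{A phase gadget}
Reductions in the style of \cite{Sly10} need ports that are nearly independent given a phase. We obtain a sufficient form of this by compactness.

\begin{lemma}\label{lem:gadget}
There is a symmetric probability measure $\pi$ on $[-1,1]$, with $\rho_*:=\max\operatorname{supp}\pi\ge\kappa^8/4$, that has the following property. For every $r$, some encoded network $\Gamma$ has $r$ ports, at pairwise distance at least $10$, whose $x$-spins have a law that is pointwise within a factor $2$ of
\[
\int\prod_{i=1}^r\frac{1+\rho x_i}2\,d\pi(\rho).
\]
\end{lemma}
\begin{proof}
In Lemma~\ref{lem:lro}, at least $\kappa^8n/4$ ports satisfy $\E[x_v\bar x]\ge\kappa^8/4$. By Cauchy--Schwarz, the average spin of any set of these ports has second moment at least $(\kappa^8/4)^2$. Pass to a well-separated subset and order it.

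By Ramsey's theorem, for every $R$ and large $n$ there are $R$ such ports for which any two increasing subsequences of equal length have laws within $1/R$ of each other. A subsequential limit as $R\to\infty$ is an infinite sequence whose law is invariant under passing to subsequences. By Ryll-Nardzewski's extension of de Finetti's theorem \cite{RN}, it is a mixture of i.i.d.\ sequences. Let $\pi$ be the law of their mean. It is symmetric by flip invariance, and $\int\rho^2d\pi\ge(\kappa^8/4)^2$. Since $A$ is positive, each pattern on $r$ ports has probability bounded away from zero. So the convergence also holds multiplicatively.
\end{proof}

\subsection{The reduction}

\begin{proposition}\label{prop:hard}
If $P$ is satisfiable, then the conclusion of Theorem~\ref{thm:main}(ii) holds.
\end{proposition}
\begin{proof}
Choose a large integer $\ell\ge1/\zeta$ and an odd integer $K\ge6\ell/\zeta^2$. Take the gadget $\Gamma$ with $43\ell+K$ ports. Given a cubic graph $H$ on $m$ vertices, take one copy of the gadget network for each vertex of $H$. Add strong edges as follows, using each port at most once.
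\begin{itemize}
\item Within each copy, join $20\ell$ pairs of ports by paths of length two through new vertices.
\item For each edge of $H$, join $\ell$ pairs of ports of the two corresponding copies by single edges.
\end{itemize}
The remaining $K$ ports of each copy are \emph{probes}. Give the vertices of each link distinct reserved names, and let $G_H$ be the encoding of the resulting network.

We compare $G_H$ with $m$ disjoint copies of $\Gamma$. True degrees differ only within distance $1$ of the linked ports, and true types only within distance $2$. In both graphs, require $d_v=\deg v$ within distance $4$ of these ports and $p_v=p_v^*$ within distance $3$. By Lemma~\ref{lem:hidden}(a), this changes the total weight for each fixed $x$ by a factor $e^{O(\zeta\ell m)}$. Under this restriction, the nearby factors of \eqref{eq:W} are constant, and every added or removed leaf sums to a constant. Apart from constants, a single edge contributes $1-txx'$ and a path contributes $1+t^2xx'$.

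Define
\[
\Phi(\rho)=20\sum_{i\in V(H)}\log(1+t^2\rho_i^2)+\sum_{ij\in E(H)}\log(1-t\rho_i\rho_j).
\]
By Lemma~\ref{lem:gadget} and $\zeta\ell\ge1$, we obtain
\begin{equation}\label{eq:Z}
Z_{G_H}=C_H\,e^{O(\zeta\ell m)}\int e^{\ell\Phi(\rho)}\,d\pi^{\otimes m}(\rho).
\end{equation}
Here $C_H$ is $Z_\Gamma^m$ times an explicit product of local constants. Moreover, the law of the probes is pointwise within $e^{O(\zeta\ell m)}$ of the following one: draw $\rho$ with density proportional to $e^{\ell\Phi}$ with respect to $\pi^{\otimes m}$, and give the probes of copy $i$ independent spins of mean $\rho_i$.

Since $0.4\le t\le0.5$, the second derivative of $\log(1+t^2\rho^2)$ on $[-1,1]$ exceeds $0.15$, while that of each edge term is at least $-1$. So $\Phi$ is convex in each coordinate. Its maximum $\Phi_*$ on $[-\rho_*,\rho_*]^m$ is therefore attained at a corner, and
\[
\Phi_*=c_1m+\operatorname{maxcut}(H)\cdot\log\frac{1+t\rho_*^2}{1-t\rho_*^2},
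\]
where $c_1$ does not depend on $H$. The $\zeta$-neighborhoods of $\pm\rho_*$ have positive $\pi$-measure. So if $\ell$ is large enough, independently of $H$, then the integral in \eqref{eq:Z} equals $e^{\ell\Phi_*+O(\zeta\ell m)}$.

\emph{Hardness.} Let $s$ be rational, so that $C_H$ is computable in polynomial time. An approximation of $Z_{G_H}$ within a factor $e^{\zeta\ell m}$, together with fixed rational approximations of $c_1$ and $\rho_*$, determines $\operatorname{maxcut}(H)$ up to an error $O(\zeta m/\rho_*^2)=O(\kappa^4m)$. For small $s_0$ this is NP-hard, because MAX-CUT on cubic graphs is APX-hard \cite{AK}. The number of vertices of $G_H$ is linear in $m$.

\emph{Slow mixing.} Let $H$ be a bipartite cubic expander, with sides given by $\chi_i\in\{\pm1\}$. At $\rho=\rho_*\chi$, every term of $\Phi$ attains its maximum. Let $\omega_i$ be the majority of the probes in copy $i$, and put $Y=\sum_i\chi_i\omega_i$.

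Fix $\omega$ with $Y=0$, and fix $\rho$. By expansion, $\Omega(m)$ edges $ij$ have $\omega_i=\omega_j$. For each of them, one of two cases occurs. If an end has $\omega_i\rho_i<-\zeta$, then $\Pb[\omega_i\mid\rho_i]\le e^{-K\zeta^2/2}\le e^{-3\ell}$, and we charge $e^{-\ell}$ to each of its three edges. Otherwise $\rho_i\rho_j\ge-\zeta$, and the edge term is $\Omega(\rho_*^2)$ below its maximum. Integrating over $\rho$ and summing over $\omega$,
\[
\mu_{G_H}(Y=0)\le\exp\big(-\Omega(\rho_*^2\ell m)+O(\zeta\ell m)\big)\le e^{-\Omega(\rho_*^2\ell m)}.
\]
The variable $Y$ is even and symmetric, and it changes by at most $2$ in one step. So the set $\{Y>0\}$ has exponentially small conductance.
\end{proof}

\section{Applications}

\subsection{Proof of Theorem~\ref{thm:main}}
The system $(A(s),h(s))$ was defined in Section~\ref{sec:system}, without reference to a program. Given $\M$ and $s_1$, compute $P_0$ and $\epsilon$ by Lemma~\ref{lem:prog}. Increase $j$ until the interval \eqref{eq:I} satisfies \eqref{eq:small} and lies in $(0,s_1)$. These are comparisons of rational numbers. Part (i) follows from Proposition~\ref{prop:easy} and Theorem~\ref{thm:CLV}, and part (ii) from Proposition~\ref{prop:hard}. \qed

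\subsection{Proof of Corollary~\ref{cor:re}}
The left endpoint of the interval for $\M$ belongs to the set in question if and only if $\M$ never halts. The set of such machines is not recursively enumerable. \qed

\subsection{Proof of Corollary~\ref{cor:inf}}
Apply Theorem~\ref{thm:main} alternately to a machine that never halts and to one that halts, each time taking $s_1$ to be half the previous left endpoint. The preimage of a semialgebraic set under $s\mapsto(A(s),h(s))$ is a finite union of points and intervals, so it cannot alternate infinitely often. \qed

\subsection{Proof of Corollary~\ref{cor:size}}
Suppose that the statement fails for $F$. Given $\M$, let $s$ be the left endpoint of its interval. Check $s^{-N}$-spectral independence on all graphs in $\GD$ with at most $F(s)$ vertices. This amounts to testing finitely many rational matrices for positive semidefiniteness. The check succeeds if $\M$ never halts, and by assumption it fails if $\M$ halts. This would decide the halting problem. \qed

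\appendix
\section{Proof of Lemma~\ref{lem:read}}\label{app}
The argument rests on the linear independence of homomorphism counts (see \cite{Lov}). Since $r_{v,\eta}$ may depend on the label of $v$, we fix that label. A \emph{pattern} is a connected simple rooted graph with board labels on its vertices and edges. Let $N_F(v)$ be the number of subgraphs, rooted at $v$, that are isomorphic to the pattern $F$.

Order the patterns by their number of edges. The matrix whose $(F,F')$ entry counts the rooted copies of $F$ in $F'$ is unitriangular. Restricting it to patterns of the given radius and of degree at most $D$, we obtain rational numbers $c_F$ and an integer $L$ such that, in every board,
\[
\psi(v)=\sum_{F:\,|E(F)|\le L}c_FN_F(v).
\]
We use the same $L$ for all root labels.

Let the alphabet be the vertex set of the disjoint union of all patterns with at most $L$ edges. Put $K_{uv}(\alpha,\alpha')=1$ exactly when $\alpha\alpha'$ is an edge of this union and $\alpha,\alpha',\alpha\alpha'$ have the same labels as $u,v,uv$. For a pattern $F$ with root $o$, let
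\[
k_F(\alpha)=\E\Big[\prod_{uw\in E(F)}K_{uw}(\alpha_u,\alpha_w)\ \Big|\ \alpha_o=\alpha\Big],
\]
where the spins are independent and uniform.

Consider the patterns with at most $L$ edges and the fixed root label. At the root of $F'$, the value of $k_F$ is the number of rooted label-preserving homomorphisms $F\to F'$, times a positive constant depending on $F$. Classifying homomorphisms by their images factors this matrix into a matrix of surjection counts and the matrix of subgraph counts. Both are triangular with nonzero diagonal when patterns are ordered by $|V|+|E|$. So these functions $k_F$ are linearly independent.

Let $k_F^*$ be a rational dual family for the inner product given by the uniform measure, and define
\[
r_{v,\eta}=\sum_{|E(F)|\le L}c_F\,\eta^{-|E(F)|}\,k_F^*.
\]
For a board $G$, let $\mathcal Z(G)$ be the uniform average of $\prod_{uv}(1+\eta K_{uv})$. Expand this product and group the terms by the component $F$ of $v$ in the chosen edge set. This gives
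\[
\E\,r_{v,\eta}(\alpha_v)=\sum_F\eta^{|E(F)|}\,\langle r_{v,\eta},k_F\rangle\,\frac{\mathcal Z(G-V(F))}{\mathcal Z(G)},
\]
where $F$ ranges over the connected subgraphs containing $v$. The last ratio lies between $(1+\eta)^{-D|V(F)|}$ and $1$. So the terms with at most $L$ edges sum to $\psi(v)+O(\eta)$. There are at most $D^{2j}$ terms with $j$ edges, and $\|r_{v,\eta}\|=O(\eta^{-L})$. So the remaining terms sum to $O(\eta)$. \qed

\end{document}
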